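# Lossless Conversion of Artificial to Spiking Neural Networks: The Neurons and Activation Functions That Allow It

Claude

*Autonomous unpublished manuscript*

## Abstract

When a Physics-Informed Neural Network (PINN) is converted to a Spiking Neural Network (SNN) by calibration, the error stops decreasing as the number of time steps $T$ grows. We determine when such an error floor can be removed with a bounded number of neurons and spikes. For current-based leaky integrate-and-fire neurons and any nonconstant tanh network, it can be removed if and only if the membrane and synaptic time constants are equal. In that case, three neurons per unit, each firing once, reproduce the network exactly, and a simulation with $T$ steps has error $O(1/T)$. We then treat all continuous activation functions, allowing neurons with an arbitrary cascade of linear compartments. Locally, an activation can be calibrated to arbitrary accuracy if and only if it can be converted exactly. This happens if and only if it is built from arithmetic, exponentials and zeros of exponential polynomials. Sigmoid, softplus and SiLU qualify, while GELU and sine do not.

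## 1 Introduction

PINNs [1] solve differential equations by minimizing a residual that involves derivatives of the network. They therefore use smooth activations, and their outputs must be accurate as real numbers. Both requirements make them hard to run on neuromorphic hardware, where the cost of inference grows with the number of spikes.

Zhang et al. [2] introduced the conversion of PINNs to SNNs. They replace each tanh unit by an integrate-and-fire (IF) neuron and calibrate the weights layer by layer. Their theorem bounds the output error by the local conversion errors, but does not say that these can be made small. In their experiments the error first decays like $1/T$ and then levels off. The converted PINNs have relative errors between 4% and 12%.

This raises a basic question: can a smooth activation be converted without loss? Ever larger SNNs can approximate any continuous function, so we fix a budget of neurons, synapses and spikes. Within that budget we allow any architecture and any calibration, including weights that tend to infinity.

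Our contributions are the following.

1. We convert every tanh network exactly to leaky integrate-and-fire (LIF) neurons with equal time constants, using three spikes per unit (Theorem 1).
2. We prove that equality of the time constants is necessary. Without it, every nonconstant tanh network has an error floor at every budget (Theorem 2).
3. We characterize, locally, all activations that have no floor. In particular, calibration achieves nothing in the limit that some finite network does not achieve exactly (Theorem 3).

## 2 Related Work

**SNN conversion.** The method of [2] extends the calibration of Li et al. [3]. Smooth activations have also been approximated by neurons with optimized time-dependent thresholds [4] and by finite-state Markov neurons [5]. Maass [6] approximated sigmoidal networks using spike times.

**Exact computation with spike times.** Stanojevic et al. [7] map ReLU networks exactly to non-leaky neurons. Zhao et al. [8] handle other activations by designing special response kernels. The closest positive result is the STICK framework of Lagorce and Benosman [9]. It computes exponentials, logarithms and products exactly, using non-leaky neurons with four kinds of synapse, one of which gates a current. Theorem 1 uses only the standard LIF neuron with one kind of synapse, and the refractory period takes the place of the gate. The change of variable $z=e^t$ is due to Mostafa [10], and firing times for equal time constants were computed in [11, 12]. We know of no earlier converse such as Theorem 2 or 3.

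**Definability and transseries.** Sets of neural networks of fixed size are usually not closed [13], so ruling out exact conversion does not rule out arbitrarily accurate calibration. We control limits with o-minimality [14, 15] and transseries [16, 17, 18]. The idea of proving non-representability inside a subfield of the transseries comes from [16]. Our main new tool is Lemma 7, on zeros of exponential polynomials. The transcendence results that we use are due to Ax [19], Rosenlicht [20], Bianconi [21, 22], and Jaoui and Kirby [23].

## 3 Method

### 3.1 Conversion setup

The input $x$ lies in a compact box $\Omega\subset\mathbb R^d$. As in [2], it is supplied as a constant current. A *neuron* has a state $\xi\in\mathbb R^m$, initially zero, whose first coordinate $v$ is the membrane potential. Between events,
$$\dot\xi=M\xi+b+Ux,\qquad M\text{ real and upper triangular}.\tag{1}$$
When $v\ge1$, the neuron spikes. Then $v$ is reset to $0$ and held there for a positive refractory time, while the other coordinates keep evolving. A neuron may also start in the refractory state.

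A *synapse* adds a fixed vector to the state of its target, a fixed positive delay after each presynaptic spike. Simultaneous arrivals are added before the threshold is tested. A *start spike* at time $0$ can serve as a presynaptic source. The graph may be recurrent. The output $\mathcal S(x)$ is the potential of a non-spiking readout neuron at a fixed time $H$.

Model (1) includes IF neurons, instantaneous synapses and multi-exponential synapses. The standard current-based *LIF neuron* is the case
$$\dot v=-v/\tau_m+I+b+u\cdot x,\qquad \dot I=-I/\tau_s,\tag{2}$$
where $0<\tau_m,\tau_s<\infty$ and synapses act on $I$.

A network has *size at most $S$* if it has at most $S$ state variables and $S$ synapses, and emits at most $S$ spikes on $[0,H]$ for each $x\in\Omega$. For a given class of neurons, the best possible calibration error is
$$e_S(f)=\inf\{\|f-\mathcal S\|_{L^2(\Omega)}:\ \mathcal S\text{ has size at most }S\}.$$
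We say that $f$ *has a floor* if $e_S(f)>0$ for every $S$. No bound is placed on the weights, the delays or $H$.

### 3.2 Conversion of tanh networks

Let $\mathcal A:[-1,1]^d\to\mathbb R$ be a tanh network with $n$ hidden layers, $N$ hidden units, $N_w$ weights and an affine last layer. Write $W^{(l)},b^{(l)}$ for its parameters. Fix a positive integer $R$ with $R\ge2\|W^{(l)}\|_\infty+\|b^{(l)}\|_\infty$ for all $l\le n$, where the matrix norm is the maximum absolute row sum.

**Theorem 1.** *Consider LIF neurons with $\tau_m=\tau_s$, and take this value as the unit of time.*

*(a) There is a feedforward SNN with $\mathcal S=\mathcal A$ on $[-1,1]^d$. It has $3(N+d)$ spiking neurons, each firing exactly once, $2N_w+O(N+d)$ synapses, and $H=3(n+1)(8R+7)$.*

*(b) Let $T\ge16H$ be a multiple of $H$. Simulate this SNN with $T$ equal steps, integrating (2) exactly and testing thresholds only at the grid points. The output $\mathcal S_T$ satisfies*
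$$\|\mathcal S_T-\mathcal A\|_{L^\infty}\le\frac{15H}{T}\sum_{l=0}^{n}\ \prod_{k=l+1}^{n+1}\|W^{(k)}\|_\infty .$$

*(c) Exact conversion with $O(1)$ neurons and spikes per unit also holds for any activation given by a fixed formula in arithmetic operations, $\exp$ and $\log$. Denominators must be nonzero, and arguments of $\log$ positive, on the range used.*

The construction stores a positive number in $e^s$, where $s$ is a firing time. For a unit with preactivation $y$, the three neurons store $e^{2y}$, $1+e^{2y}$ and $1/(1+e^{2y})$. The first step uses the response $te^{-t}$, which occurs only for equal time constants. The next theorem shows that no other use of LIF neurons can replace it.

**Theorem 2.** *Fix a finite list of pairs $(\tau_m,\tau_s)$, each with $\tau_m\ne\tau_s$. For LIF neurons with time constants from this list, every nonconstant tanh network has a floor.*

Thus, for any finite list of LIF types, a nonconstant tanh network has no floor if and only if some type has $\tau_m=\tau_s$.

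### 3.3 General activation functions

We now allow all neurons of the form (1), and let calibration change the matrices $M$ as well. An *exponential polynomial* is a finite sum
$$P(t)=\sum_iA_i\,t^{j_i}e^{\lambda_it},$$
with coefficients $A_i$, exponents $\lambda_i$ and integers $j_i\ge0$.

A *crossing function* on an interval is the last term of a finite sequence of real analytic functions of $x$ in which each term is one of the following:

- the function $x$, or a real constant;
- a sum, product, reciprocal or exponential of earlier terms;
- a simple zero $t=y(x)$ of an exponential polynomial whose coefficients are earlier terms and whose exponents are real constants.

Logarithms, algebraic functions and the Lambert function are examples, away from their singular points.

**Theorem 3.** *Let $\sigma$ be continuous on a compact interval $J$.*

*(a) If $\sigma$ has no floor on $J$, then it is a crossing function near every point of $J$ outside a countable set.*

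*(b) If $\sigma$ is a crossing function near $x_0$, then a finite feedforward SNN, in which each spiking neuron fires once, computes $\sigma$ exactly near $x_0$.*

*Hence the following are equivalent: $\sigma$ has no floor on some subinterval; $\sigma$ is exactly convertible on some subinterval; $\sigma$ is a crossing function on some subinterval.*

The difficulty is in (a). Along a calibration sequence, weights can diverge and time constants can merge, so the firing equations degenerate. We replace the sequence by one network whose parameters are formal asymptotic series, and track which real numbers can occur as coefficients of its firing times. All proofs are in the Appendix.

## 4 Results

### 4.1 Function regression

**Corollary 4.** *For neurons of the form (1), the functions tanh, sigmoid, softplus, SiLU, Mish and $e^{-x^2}$ are exactly convertible on every compact interval. The functions $\sin$, $\operatorname{erf}$ and GELU have a floor on every compact interval.*

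*Proof.* The first statement follows from Theorem 1(c). A crossing function is locally definable in the real exponential field, and no restriction of $\sin$ to an interval is definable there [21].

By the implicit function theorem, a crossing function also has a local holomorphic extension that is definable from the restricted complex exponential. The error function has no such extension, by [23, Theorem A] and Liouville's theorem that it is not elementary. The same follows for $\mathrm{GELU}(x)=\frac x2(1+\operatorname{erf}(x/\sqrt2))$. Now apply Theorem 3(a). ∎

The obstruction for sine disappears if neurons have an oscillating synaptic current; see the remark after Lemma 2.

Our argument also shows that a plateau is unavoidable in the ClipFloor model of [2] if the calibrated parameters stay bounded as $T\to\infty$. The converted network is then within $O(1/T)$ of a network of piecewise linear clipping units with the same architecture. These networks form a semialgebraic family. The proof of Theorem 2 shows that such a family has positive distance from every nonconstant tanh network.

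### 4.2 PINNs and separable PINNs

In Theorem 1(a), $\mathcal S$ and $\mathcal A$ are the same function. They have the same derivatives, boundary values and PDE residual, so every error estimate for the PINN holds for the SNN. Products are computed exactly by Lemma 2. A separable PINN [24] with tanh subnetworks can therefore be converted as a whole, including the products that combine its subnetworks.

### 4.3 Firing rates

Each neuron in Theorem 1(b) fires once in $T$ steps, so increasing the accuracy costs no additional spikes. The Poisson, diffusion-reaction and wave networks of [2] have $d=2$ and $N=300$, and need 906 spikes per evaluation besides the start spike. The Burgers network has $N=240$ and needs 726. These counts follow from the theorem and are not hardware measurements.

## 5 Conclusion

With a bounded budget, lossless conversion depends on the neuron and on the activation. LIF neurons convert tanh networks precisely when their two time constants agree. Over all neurons of the form (1), the locally convertible activations are the crossing functions, and passing to a calibration limit adds no others.

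The results have limits. The floors are proved in continuous time, and we do not estimate how fast they decrease with $S$. Theorem 3 is local. Theorem 1(b) controls rounding of spike times, but assumes exact weights and potentials, whose dynamic range can be exponential in $R$. Quantifying the floors and the effect of limited precision are natural next steps.

## Appendix

Lemmas 1–3 give the constructions. In them, LIF neurons have $\tau_m=\tau_s=1$. The time $H$ is chosen last, and the refractory time after a spike is set to $H$, so no neuron fires twice.

**Lemma 1.** *Suppose that $k$ neurons fire once each, and that their vector of firing times $(s_i)$ ranges over a compact subset of $[a,a+\Delta]^k$, with integers $a\ge0$ and $\Delta\ge1$. Put $z_i=e^{s_i}$ and $t_0=a+2\Delta+3$. Let*
$$G(t)=ce^t+\alpha+\beta t+\sum_iz_i(\alpha_i+\beta_it+\gamma_is_i)$$
*have constant coefficients, and assume $G(t_0)<0$ on the compact set. Then there is a LIF neuron that is silent up to $t_0$ and satisfies $e^t(v(t)-1)=G(t)$ from $t_0$ until it spikes.*

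*It has integer delays, four synapses from the start spike, and three synapses per input. Two suffice for an input with $\beta_i=\gamma_i=0$.*

*Proof.* Take $u=0$ and $b=c+1$, and keep the neuron refractory until $\rho=a+\Delta+1$. Put $V=e^t(v-1)$. If spikes of weight $w_j$ arrive at times $r_j$, integrating $(e^tv)'=e^t(b+I)$ gives
$$V(t)=ce^t-be^\rho+\sum_jw_je^{r_j}\bigl(t-\max(r_j,\rho)\bigr)_+,\qquad t\ge\rho.\tag{3}$$

Connect input $i$ with delays $1$, $\Delta+1$ and $\Delta+2$. The first copy arrives no later than $\rho$, and the other two arrive in $[\rho,t_0]$. For $t\ge t_0$ they contribute arbitrary constant multiples of
$$z_i(t-\rho),\qquad z_i(t-s_i-\Delta-1),\qquad z_i(t-s_i-\Delta-2).$$
These span $z_i$, $z_it$ and $z_is_i$. The last two alone give $z_i$.

Connect the start spike with delays $\rho$, $\rho+1$, $t_0-1$ and $t_0$. The first two supply any affine function on $t\ge\rho+1$. We can therefore arrange that $V=G$ for $t\ge t_0$.

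It remains to prevent an earlier spike. The four start synapses can also subtract $\Gamma\psi$, where $\psi$ is the trapezoid that vanishes outside $(\rho,t_0)$ and equals $1$ on $[\rho+1,t_0-1]$. The function $V$ is jointly continuous in $t$ and $(s_i)$, with $V(\rho)=-e^\rho<0$ and $V(t_0)<0$. By compactness, $V-\Gamma\psi<0$ on $[\rho,t_0]$ for large $\Gamma$. ∎

A neuron *carries* a positive continuous function $y$ on $\Omega$ if it fires once, at a time $s(x)$ such that $e^{s(x)}$ is a constant multiple of $y(x)$. A function is *available* if it is an affine combination, with constant coefficients, of functions carried in a feedforward network of neurons that fire once.

**Lemma 2.** *The coordinates of $x$ are available. The available functions are closed under products, exponentials, reciprocals of nonvanishing functions, and logarithms and real powers of positive functions. Each operation adds $O(1)$ LIF neurons. Every available function is the output of a LIF readout.*

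*Proof.* Let $y$ be available, and let $s$ be the firing time of an existing neuron, with $z=e^s$. Lemma 1 provides the following gates. The constants $t_1$ and $C$ are taken large enough that $G(t_0)<0$.

| Gate | $G(t)$ | Firing time | Carries |
|---|---|---|---|
| (E) | $t-t_1-y$ | $t_1+y$ | $e^y$ |
| (L), for $y>0$ | $e^t-Cy$ | $\log(Cy)$ | $y$ |
| (P) | $z(t-t_1-\kappa s)$ | $t_1+\kappa s$ | $z^\kappa$ |
| (X) | $e^t-Czs$ | $\log(Czs)$ | $z\log z$ |

Each $G$ is strictly increasing in $t$. For $y>0$, gate (L) followed by (P) gives $y^\kappa$. Gate (L) followed by (X) gives $y\log y$, after subtracting a multiple of $y$. Squares $(y+C)^2$ give products by polarization, and $\log y=(y\log y)\,y^{-1}$. A nonvanishing function has constant sign on $\Omega$, so its reciprocal is available.

For the input, rescale so that $x_j\in[-1,1]$. A neuron driven by the current $x_j+3$ has $v=(x_j+3)(1-e^{-t})$. It fires with $z=1+1/(x_j+2)$. Gate (L) applied to $z-1$, followed by (P) with $\kappa=-1$, carries $x_j+2$.

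For the readout, use (3) with $\rho=0$. Two synapses with delays $1$ and $2$ add any multiple of $z$ to $v(H)$, provided $H\ge s+2$. The bias supplies the constant term. ∎

*Remark.* Suppose that $v$ also receives the real part of a complex current with $\dot I_c=(-1+i)I_c$, which is outside model (1). Send a spike into $I_c$ with delays $D=1$ and $D=\Delta+1$, and weights $we^{(-1+i)D}$ and $-we^{(-1+i)D}$ respectively. For $t\ge t_0$ this adds
$$z\operatorname{Re}\int_\rho^{s+\Delta+1}we^{i(r-s)}\,dr$$
to $V$. So $G$ may contain $z\sin(s+\varphi)$ for any phase $\varphi$. After gate (E), this makes $e^y\sin y$ available, and hence $\sin y$.

**Lemma 3.** *Let $y(x)$ be a continuous simple zero of an exponential polynomial $P_x$ with constant real exponents and available coefficients. With neurons of the form (1), $y$ is available near any given point $x_0$.*

*Proof.* Multiply $P_x$ by $\pm e^{-\kappa t}$ so that all exponents are negative and $\partial_tP_{x_0}(y(x_0))>0$. After shrinking the neighborhood, there is a constant $t_*<\min y$ with $P_x<0$ on $[t_*,y(x))$. Let $\mathcal U$ be spanned by the functions $t^je^{-\lambda t}$, where $-\lambda$ runs over the exponents and $j$ runs up to the largest degree. This space is translation invariant.

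We first construct neurons with firing times $s_i(x)$, and fixed $u_i\in\mathcal U$, such that
$$P_x(t)=u_0(t)+\sum_{i\ge1}u_i(t-s_i(x)).\tag{4}$$
For a given $\lambda$, let $A\,t^je^{-\lambda t}$ be the term of highest degree. Choose a constant $C$ with $A+C>0$, and a neuron carrying $(A+C)^{1/\lambda}$. Its firing time $s$ satisfies $e^{\lambda s}=C'(A+C)$, and $s$ is available by Lemma 2. Subtract from $P_x$ the function
$$\frac{(t-s)^je^{-\lambda(t-s)}}{C'}-Ct^je^{-\lambda t}=\bigl((A+C)(t-s)^j-Ct^j\bigr)e^{-\lambda t}.$$
This removes the top term and leaves available coefficients. Repeating proves (4).

Let $M$ be bidiagonal, with the exponents of $\mathcal U$ on the diagonal, counted with multiplicity, and ones above the diagonal. The first coordinate of $e^{Mt}\xi$ lies in $\mathcal U$ and determines the other coordinates successively. By a dimension count it ranges over all of $\mathcal U$. Hence a synapse can have any response in $\mathcal U$. Take $U=0$ and $b=-M(1,0,\dots,0)^\top$, so that $v-1\in\mathcal U$ in the absence of spikes.

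Choose $t_1$ with $t_0:=t_1+t_*>2+\max_{i,x}s_i(x)$. Connect neuron $i$ with delay $1$ and response $u_i(t-s_i-t_1)$. Use one start synapse, with a delay so short that $v<1$ until it arrives, to add $-\Gamma e^{-\lambda t}$. For large $\Gamma$ this prevents firing before $t_0$.

A second start synapse, with delay $t_0$, corrects the part of $v-1$ that does not come from the neurons $i$ to $u_0(t-t_1)$. By (4), $v(t)-1=P_x(t-t_1)$ from time $t_0$ on. The neuron fires at $t_1+y(x)$, so it carries $e^y$. Lemma 2 then makes $y$ available. ∎

We turn to the obstructions. Write $\mathbb R_{\exp}$ for the ordered real field with $\exp$. For finite $\Lambda\subset\mathbb R$, write $\mathbb R_\Lambda$ for the ordered real field with the functions $z\mapsto z^\lambda$ on $z>0$, for $\lambda\in\Lambda$. *Definable* means first-order definable with parameters.

Both structures are o-minimal [14]: a definable subset of the line is a finite union of points and intervals. It follows that a definable function of one variable is piecewise $C^1$, and piecewise constant or strictly monotone.

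For fixed $S$ there are finitely many architectures. Fix one, and let $p$ be the vector of all its parameters.

**Lemma 4.** *The relation "on input $x$, the network with parameters $p$ emits at most $S$ spikes and outputs $y$" is definable in $\mathbb R_{\exp}$. In the setting of Theorem 2, it is definable in $\mathbb R_\Lambda$, where $\Lambda$ consists of the reciprocals of the time constants, once delays, refractory times and $H$ are parametrized by their exponentials.*

*Proof.* The events are spikes, arrivals and ends of refractory periods. Their number is bounded in terms of $S$, so we may quantify over their times and over the states at those times.

Between consecutive events, each state variable is an exponential polynomial in the elapsed time. Its exponents are $0$ and diagonal entries of $M$. Its coefficients are rational functions of $p$, $x$ and the previous state, with finitely many cases according to which exponents coincide. The update rules are first-order conditions, and so is the requirement that $v<1$ between events.

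In the setting of Theorem 2, the exponents $0$, $-1/\tau_m$ and $-1/\tau_s$ of each neuron are distinct, so no positive power of $t$ occurs. Represent each time $t$ by $z=e^t$. Sums of times become products, and $e^{-t/\tau}$ becomes $z^{-1/\tau}$. ∎

**Lemma 5.** *Let $(\mathcal S_p)$ be a family of functions on an interval $J$, definable in an o-minimal expansion of the real field. If $\mathcal S_{p_j}\to f$ almost everywhere and $f$ is continuous, then $f$ is definable in the same structure.*

*Proof.* The Marker–Steinhorn theorem [15] implies that if a set is definable in an elementary extension of such a structure, then its set of real points is definable in the structure itself. Let $p^*$ be the class of $(p_j)$ in a nonprincipal ultrapower. Then $\{(x,y)\in J\times\mathbb R:\mathcal S_{p^*}(x)<y\}$ is definable.

The infimum $g(x)$ of its fiber is therefore definable, and equals $f(x)$ almost everywhere. By o-minimality, $g$ is finite and continuous outside a finite set. So $f=g$ outside a finite set. ∎

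**Lemma 6.** *A nonconstant tanh network $f$ with one input is not definable on $[-1,1]$ in any $\mathbb R_\Lambda$.*

*Proof.* Let $L$ and $K$ be the fields of germs at $0^+$ of functions definable in $\mathbb R_{\exp}$ and $\mathbb R_\Lambda$, respectively. They are real closed differential fields with constants $\mathbb R$. In particular, an element of $L$ that is algebraic over $K$ lies in $K$.

Bianconi [22] proved that for $\beta\notin\mathbb Q(\Lambda)$, no restriction of $x^\beta$ to an interval is definable in $\mathbb R_\Lambda$. Since $x^\beta=e^{\beta\log x}$, no restriction of $\exp$ to an interval is definable there either. A nonconstant germ in $K$ is continuous and invertible on an interval. Hence
$$y\in K\ \text{ and }\ e^y\in K\quad\Longrightarrow\quad y\in\mathbb R.\tag{5}$$

We use two facts about Kähler differentials of $L$ over $K$. They go back to Ax [19]; see [20, Theorem 1 and Proposition 4].

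- (A) If $z_i=e^{y_i}$ for $i\le j$, and $K(y_1,z_1,\dots,y_j,z_j)$ has transcendence degree less than $j$ over $K$, then the forms $dz_i/z_i-dy_i$ are linearly dependent over $\mathbb R$.
- (B) If $\sum_k\beta_k\,du_k/u_k+dw=0$, with $\beta_k\in\mathbb R$ linearly independent over $\mathbb Q$, then all $u_k$ and $w$ are algebraic over $K$.

Each tanh unit is a rational function of the exponential of its preactivation. List these exponentials layer by layer, and discard those that are algebraic over $\mathbb R(x)$ and the earlier ones. We obtain $z_i=e^{y_i}$, $i\le q$, algebraically independent over $\mathbb R(x)$. Each $y_i$ is algebraic over $\mathbb R(x,z_1,\dots,z_{i-1})$, and $f$ is algebraic over $\mathbb R(x,z_1,\dots,z_q)$.

We claim that the $z_i$ are algebraically independent over $K$. Otherwise, let $j$ be minimal with $z_1,\dots,z_j$ dependent over $K$. By (A), $\sum_{i\le j}c_i(dz_i/z_i-dy_i)=0$ for some nonzero $c\in\mathbb R^j$. Write $c=\sum_k\beta_km_k$, with nonzero $m_k\in\mathbb Z^j$ and with $\beta_k$ linearly independent over $\mathbb Q$. By (B), the element $c\cdot y$ and all monomials $z^{m_k}$ lie in $K$.

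The $m_k$ are proportional, since otherwise eliminating $z_j$ would contradict the minimality of $j$. So $c$ is a nonzero multiple of $m_1$, and both $m_1\cdot y$ and $e^{m_1\cdot y}=z^{m_1}$ lie in $K$. By (5), $z^{m_1}$ is constant. This contradicts independence over $\mathbb R(x)$, and the claim follows.

Suppose now that $f\in K$. The $z_i$ are then independent over $\mathbb R(x,f)$, so a count of transcendence degrees shows that $f$ is algebraic over $\mathbb R(x)$. The function $g=f-f(+\infty)$ is nonzero and analytic on $\mathbb R$. It therefore satisfies an identity $\sum_ia_i(x)g^i=0$ on all of $\mathbb R$, with polynomials $a_i$ and $a_0\neq0$.

As $x\to+\infty$, each first-layer unit is constant or converges exponentially fast, and the later layers are Lipschitz. So $g$ decays exponentially. The identity then forces the polynomial $a_0$ to tend to zero, a contradiction. ∎

The last lemma concerns the ordered field $\mathbb T$ of logarithmic-exponential transseries [16, 17]; see [18] for an introduction. Its elements are formal sums of terms $a\mathfrak m$, with $a\in\mathbb R$, whose monomials $\mathfrak m$ form a decreasing well-ordered sequence. Each series is built in finitely many stages. A monomial has the form $\ell^re^g$, where $\ell$ is an iterated logarithm of an infinite variable, $r\in\mathbb R$, and $g$ is a series of infinite terms from an earlier stage.

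We write $f\asymp g$ if the leading monomials agree, and $f\sim g$ if the leading terms agree. An element $f$ is *finite* if $|f|$ is bounded by a real number. Its constant term $\operatorname{st}f$ then differs from it by an infinitesimal.

Let $E\subset\mathbb R$ be a subfield closed under $\exp$ and $\log$. Let $\mathbb T_E$ consist of the series whose coefficients $a$ and powers $r$, at all stages, lie in $E$. We use the following standard facts.

- (T1) $\mathbb T$ is an elementary extension of $\mathbb R_{\exp}$ [16].
- (T2) $\mathbb T_E$ is a subfield closed under $\exp$ and $\log$. A series lies in $\mathbb T_E$ if and only if each of its terms $a\mathfrak m$ has $a\in E$ and $\mathfrak m\in\mathbb T_E$. In particular, $\operatorname{st}$ maps finite elements of $\mathbb T_E$ into $E$.
- (T3) Every series lies in $\mathbb T_E$ for some countable $E$.

Fact (T2) follows from the definition and the geometric, exponential and logarithmic series. Fact (T3) holds because a transseries has countably many terms and finitely many stages [17, 18].

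**Lemma 7.** *Let $E_0\subset E\subset\mathbb R$ be subfields closed under $\exp$ and $\log$. Suppose that $E$ contains every real zero of every nonzero exponential polynomial with coefficients in $E$ and exponents in $E_0$. Then $\mathbb T_E$ contains every zero in $\mathbb T$ of every nonzero exponential polynomial with coefficients in $\mathbb T_E$ and exponents in $\mathbb T_{E_0}$.*

*Proof.* Put $F=\mathbb T_E$, and suppose that $P(t)=0$ with $t\notin F$. By (T2), $t$ has a first term outside $F$, and the sum of the earlier terms lies in $F$. Translating $P$ by this sum preserves its form. We may thus assume that the leading term $a\mathfrak m$ of $t$ is not in $F$. Then
$$t\not\sim f\qquad\text{for every nonzero }f\in F.\tag{6}$$

Call two exponents $\lambda,\lambda'$ equivalent if $(\lambda-\lambda')t$ is finite. Choose a representative $\lambda_c$ of each class $c$, and write
$$P(s)=\sum_ce^{\lambda_cs}P_c(s).$$
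Each $P_c$ is nonzero, and $\delta t$ is finite for each of its exponents $\delta$. We claim that
$$P_c(t)\asymp A_ct^{j_c}\quad\text{for some nonzero }A_c\in F\text{ and some integer }j_c\ge0.\tag{7}$$

List the exponents of $P_c$ as $\delta_0,\dots,\delta_m$, repeating an exponent $i+1$ times if it occurs with degree $i$. Let $\phi_j(s)$ be the divided difference of $\delta\mapsto e^{\delta s}$ at $\delta_0,\dots,\delta_j$. The $\phi_j$ are related to the functions $s^ie^{\delta s}$ by an invertible triangular matrix whose entries are rational in the $\delta_i$. Hence $P_c=\sum_jB_j\phi_j$, with $B_j\in F$ not all zero. Moreover,
$$\phi_j(s)=s^j\exp[\delta_0s,\dots,\delta_js],$$
where $\exp[\,\cdot\,]$ denotes a divided difference of $\exp$. This function is definable, continuous and positive on $\mathbb R^{j+1}$. By (T1), $\phi_j(t)/t^j$ is finite, and
$$\operatorname{st}\bigl(\phi_j(t)/t^j\bigr)=\exp[\operatorname{st}(\delta_0t),\dots,\operatorname{st}(\delta_jt)]>0.\tag{8}$$

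*Case 1: $\mathfrak m\notin F$.* No nonzero integer power of $\mathfrak m$ lies in $F$, because $F$ is closed under roots of positive elements. So the nonzero elements $B_jt^j$ have different leading monomials. By (8), one summand $B_j\phi_j(t)$ dominates all the others, which gives (7).

*Case 2: $\mathfrak m\in F$ and $a\notin E$.* Put
$$B=\max_j|B_j\mathfrak m^j|,\qquad b_j=\operatorname{st}(B_j\mathfrak m^j/B),\qquad d_i=\operatorname{st}(\delta_i\mathfrak m).$$
The $b_j$ and $d_i$ lie in $E$, and some $b_j$ is nonzero. By (8),
$$\operatorname{st}\bigl(P_c(t)/B\bigr)=Q(a),\qquad Q(s)=\sum_jb_js^j\exp[d_0s,\dots,d_js].$$
The function multiplying $b_j$ vanishes to order exactly $j$ at $0$. So $Q$ is a nonzero exponential polynomial, with coefficients in $E$ and exponents $d_i$.

If all $d_i$ vanish, put $d_*=1$. Otherwise put $d_*=d_k$ for some nonzero $d_k$, and note that $d_i/d_*=\operatorname{st}(\delta_i/\delta_k)\in E_0$. In both cases $Q(s/d_*)$ has coefficients in $E$ and exponents in $E_0$. Thus every real zero of $Q$ lies in $E$. It follows that $Q(a)\ne0$ and $P_c(t)\asymp B$, which proves (7).

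By (7), the summands of $P(t)=\sum_ce^{\lambda_ct}P_c(t)$ are nonzero. Their sum vanishes, so two of them, with classes $c\ne c'$, have the same leading monomial. The element $u=(\lambda_c-\lambda_{c'})t$ is infinite, and (7) gives $e^u\asymp Au^j$ for some nonzero $A\in F$ and $j\in\mathbb Z$. Therefore
$$u-j\log|u|-\log|A|\quad\text{is finite}.$$
Since $(\log|u|)/u$ is infinitesimal, $u\sim\log|A|$. Hence $t\sim\log|A|/(\lambda_c-\lambda_{c'})\in F$, contradicting (6). ∎

We can now prove the three theorems.

*Proof of Theorem 1.* Part (c) follows from Lemma 2. For (a), use the three neurons of Lemma 2 for each input coordinate. For a hidden unit with preactivation $y$, use gates (E), (L) and (P) to carry
$$e^{2y},\qquad1+e^{2y},\qquad q=\frac1{1+e^{2y}}.$$
Then $\tanh y=1-2q$ is available. Each weight of $\mathcal A$ needs two synapses, and each neuron needs $O(1)$ others.

We fix the constants in the gates so that the construction also works when each spike is late by at most $\eta\le1/16$. Let $\eta_1,\eta_2,\eta_3\in[0,\eta]$ be the amounts by which the three neurons of a unit are late. If the unit receives the preactivation $y$, its last neuron represents
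$$\hat q=\frac{e^{\eta_3-\eta_2}}{1+e^{2y+\eta_1}}.$$
Thus $\log(\hat q/q)\in[-2\eta,\eta]$ and $|(1-2\hat q)-\tanh y|\le4\eta$. For an input coordinate, the represented value $\hat x_j$ satisfies
$$\hat x_j+2=\frac{(x_j+2)\,e^{\eta_3-\eta_2}}{1+(x_j+3)(e^{\eta_1}-1)}.$$
The denominator lies in $[1,e^{4\eta}]$, so $|\hat x_j-x_j|\le15\eta$.

By induction over the layers, all represented inputs and activations lie in $[-2,2]$, and all preactivations lie in $[-R,R]$. Each firing time therefore varies over an interval of length at most $4R+1$. The first input neurons fire in $[0,1]$. At each later stage, apply Lemma 1 with $\Delta=4R+2$ to the compact set of times attainable over all inputs and all amounts of lateness. Choose $t_1$ or $C$ so that the earliest firing time is $t_0+1$. Then $G(t_0)<0$, and the neuron fires in $[t_0,t_0+\Delta]$.

Each of the $3(n+1)$ stages takes at most $2\Delta+3=8R+7$ time units, including the readout delays after the last stage. Taking $\eta=0$ proves (a).

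In (b), all delays and initial refractory periods are integers, so they are multiples of the step $\eta=H/T$. Each $G$ is strictly increasing, as is the potential of each first input neuron. Hence every spike is late by at most $\eta$. Since tanh is 1-Lipschitz, the errors $\varepsilon_l$ of the layers in the maximum norm satisfy
$$\varepsilon_0\le15\eta,\qquad\varepsilon_l\le\|W^{(l)}\|_\infty\,\varepsilon_{l-1}+4\eta.$$
The output error is at most $\|W^{(n+1)}\|_\infty\varepsilon_n$. Expanding the recursion gives the bound. ∎

*Proof of Theorem 2.* Suppose that $e_S(\mathcal A)=0$. Then a sequence of networks with one architecture converges to $\mathcal A$ in $L^2$, and a subsequence converges almost everywhere.

Since $\mathcal A$ is nonconstant, it is nonconstant on each member of a nonempty open family of segments parallel to some coordinate axis. By Fubini's theorem, convergence holds almost everywhere on one of these segments. By Lemmas 4 and 5, the restriction of $\mathcal A$ to that segment is definable in $\mathbb R_\Lambda$. This contradicts Lemma 6. ∎

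*Proof of Theorem 3.* Part (b) follows from Lemmas 2 and 3, by induction along the sequence that defines the crossing function.

For (a), suppose that $e_S(\sigma)=0$. Pass to one architecture and to a sequence that converges in $L^2$ and almost everywhere. By Lemmas 4 and 5, $\sigma$ is definable in $\mathbb R_{\exp}$. Convergence in $L^2$ implies the following first-order statement: for every $\varepsilon>0$ there is a parameter $p$, respecting the spike bound on $J$, such that
$$\{x\in J:|\mathcal S_p(x)-\sigma(x)|>\varepsilon\}$$
contains no interval of length $\varepsilon$.

By (T1), the statement holds in $\mathbb T$. Apply it with an infinitesimal $\varepsilon$, and call the resulting parameter $p^*$. By o-minimality, the exceptional set is a finite union of points and intervals of infinitesimal length. It contains only finitely many real numbers. Hence
$$\sigma(x)=\operatorname{st}\mathcal S_{p^*}(x)\quad\text{for all but finitely many real }x\in J.\tag{9}$$

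By (T3), there is a countable field $E_0$, closed under $\exp$ and $\log$, such that all entries of $p^*$ lie in $\mathbb T_{E_0}$. For real $x$, let $E_x$ be the smallest subfield of $\mathbb R$ with these properties:

- it contains $E_0$ and $x$;
- it is closed under $\exp$;
- it contains the real zeros of all nonzero exponential polynomials with coefficients in $E_x$ and exponents in $E_0$.

This field is also closed under $\log$, so Lemma 7 applies to it.

Follow the events of the network $p^*$ on input $x$, computed in $\mathbb T$. We claim that all event times and states lie in $\mathbb T_{E_x}$. Suppose that this holds up to some event. If the next event occurs at an arrival or at the end of a refractory period, its time is an earlier time plus a parameter. Otherwise the elapsed time is a zero of $v-1$ for some neuron.

In the second case, the proof of Lemma 4 shows that $v-1$ is an exponential polynomial with coefficients in $\mathbb T_{E_x}$ and exponents in $\mathbb T_{E_0}$. It is nonzero, because $v<1$ before the spike. By Lemma 7, its zero lies in $\mathbb T_{E_x}$. In both cases the new states lie in $\mathbb T_{E_x}$ by (T2). This proves the claim, and the same reasoning covers the state at time $H$. By (9) and (T2),
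$$\sigma(x)\in E_x\quad\text{for all but finitely many }x\in J.$$

It remains to pass from single values to functions. Every element of $E_x$ is the result of a finite program that starts from $x$ and constants in $E_0$. Its instructions are field operations, $\exp$, and taking the $\nu$-th real zero of an exponential polynomial with exponents in $E_0$ and previously computed coefficients. We may require each such zero to be simple, since every zero is a simple zero of some derivative. There are countably many programs.

For each program, the set of $x\in J$ at which it is defined and returns $\sigma(x)$ is definable in $\mathbb R_{\exp}$. By o-minimality, all but finitely many points of this set have a neighborhood inside the set on which all intermediate results are continuous. They are analytic there, by induction and the implicit function theorem. So $\sigma$ is a crossing function on that neighborhood. Taking the union over all programs leaves only countably many exceptional points. ∎
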